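# Sharpness Beyond Interpolation in Deep Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Crăciun and Ghoshdastidar [2026] bounded the largest Hessian eigenvalue of a polynomial network from below at every interpolating minimum, and left non-interpolating minima open. Their bound grows as $r^{2h}$ in the activation degree $r$ and the depth $h$. We study how far it extends to *global* minima of bias-free networks with one output and unit-norm inputs.

For worst-case labels, it does not extend. Let $r\ge2$ and $h\ge3$, fix any hidden widths with at least three neurons in the first layer, and take the input dimension large enough. We construct datasets of fixed size, with nearly orthogonal inputs and normalized labels, that have a global minimum whose residuals and sharpness are both arbitrarily small. This cannot happen at depth two or for linear networks.

Under Gaussian label noise, the $r^{2h}$ factor returns. With probability $1-\gamma$, every global minimum obeys a lower bound proportional to $\gamma$ with the same architecture factor as at interpolation. If the clean labels are realizable and there is no weight decay, its prefactor does not depend on the noise level.

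## 1 Introduction

The Hessian of a least-squares loss has two parts. The Gauss-Newton part is positive semidefinite and involves only first derivatives of the model. The residual part weights the second derivatives of the model by the training errors, and can have either sign. The largest eigenvalue $\lambda_{\max}$ of their sum is the *sharpness*. We call a minimum linearly stable for gradient descent with step size $\eta$ if $\eta\lambda_{\max}\le2$.

At an interpolating minimum the residual part is zero. Crăciun and Ghoshdastidar [2026, Theorem 1] use this to prove, for polynomial networks with $N$ unit-norm inputs of coherence $\mu=\max_{i\ne j}|\langle x_i,x_j\rangle|$, that

$$\lambda_{\max}\big(\nabla^2L(\theta^*)\big)\ \ge\ \frac2N\Big(1-(N-1)\mu^{r^{h-1}}\Big)\cdot A\cdot\max_i|y_i|^{\alpha}.\tag{1}$$

Here $\alpha=2(\kappa-1)/\kappa$, where $\kappa=1+r+\dots+r^{h-1}$. The architecture factor $A$, recalled in Section 2, has order $r^{2h}$ for fixed $r\geq2$ and fixed width. The authors list the extension to non-interpolating minima as an open problem. It contains two questions.

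**Robustness.** Does some version of (1) hold at a global minimum whose errors are tiny but nonzero?

**Noise.** With noisy labels and more samples than parameters, there is almost surely no interpolating minimum. Does the step-size ceiling implied by (1) survive?

We answer both for bias-free networks with one output.

**Flat global minima.** The answer to the first question is no.

**Theorem 1 (Flat global minima next to interpolation).** *Let $r\ge2$ and $h\ge3$, and fix hidden widths $d_1\ge3$ and $d_2,\dots,d_{h-1}\ge1$. For every sufficiently large input dimension $d_0$ there is a sample size $N=O(d_0)$ with the following property. For every $\varepsilon>0$, there are $N$ unit inputs with $(N-1)\mu^{r^{h-1}}\le\frac12$, scalar labels, and a global minimizer $\theta^*$ of $L(\theta)=\frac1N\sum_i(y_i-p_\theta(x_i))^2$ such that*

$$\max_i|y_i|=\max_i|p_{\theta^*}(x_i)|=1,\qquad \max_i|y_i-p_{\theta^*}(x_i)|\le\varepsilon,\qquad \lambda_{\max}\big(\nabla^2L(\theta^*)\big)\le\varepsilon .$$

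On these datasets the right-hand side of (1) is at least $A/N$, whatever $\varepsilon$ is. The constant in $O(d_0)$ depends on $r$, $h$ and $d_1$.

**Lower bound under noise.** The labels in Theorem 1 are finely tuned, and random noise undoes the tuning. The next result also allows weight decay, under which global minimizers always exist.

**Theorem 2 (Sharpness under label noise).** *Let $r,h\ge2$, let the input and hidden widths be arbitrary, and let $P$ be the number of weights. Fix any $N$ unit inputs, any $y^0\in\mathbb R^N$, $\sigma>0$, $\omega\ge0$ and $\gamma\in(0,1)$. Let $y=y^0+\sigma\xi$ with $\xi\sim\mathcal N(0,I_N)$, and put*

$$L_y(\theta)=\frac1N\sum_{i=1}^N(y_i-p_\theta(x_i))^2+\omega\|\theta\|^2,\qquad B=\inf_\theta L_{y^0}(\theta),\qquad \nu=\min\{N,\ CP\log\kappa\},$$

*where $C$ is an absolute constant. With probability at least $1-\gamma$, every global minimizer $\theta^*$ of $L_y$ satisfies*

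$$\lambda_{\max}\big(\nabla^2L_y(\theta^*)\big)\ \ge\ \underbrace{\frac{\gamma}{\nu+\sqrt{\nu NB}/\sigma}}_{\text{degrees of freedom}}\cdot\underbrace{\vphantom{\frac{\gamma}{\sqrt B/\sigma}}A}_{\text{architecture}}\cdot\underbrace{\frac1N\sum_{i=1}^N|p_{\theta^*}(x_i)|^{\alpha}}_{\text{fitted energy}}.$$

**Corollary 3 (Step-size ceiling under label noise).** *In Theorem 2, let $\omega=0$ and let $y^0$ be produced by a network of the same architecture, with $\frac1N\|y^0\|^2=1$. With probability at least $1-\gamma-e^{-N/(8\sigma^2)}$, no global minimum is linearly stable for gradient descent unless*

$$\eta\le\frac{8\,\nu\,N^{1/\kappa}}{\gamma A}.$$

**Direct implications.** First, no bound of the form (1), with a smaller positive constant and a correction that vanishes with the training error, holds at all global minima. If the labels in Theorem 1 are replaced by the fitted values, each moves by at most $\varepsilon$, while the sharpness at the same $\theta^*$ rises from at most $\varepsilon$ to at least $A/N$. Second, in the worst case there is no step-size ceiling: for every $\eta$, one of these datasets has a linearly stable global minimum. Third, for a noisy teacher the ceiling persists. At fixed degree, input dimension and width we have $\nu=O(h^2)$, so Corollary 3 gives $\eta=O(h^2r^{-2h}/\gamma)$ uniformly over $N\le2^\kappa$.

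The proofs rest on three ingredients:

- **A cancellation device.** Two data points on one ray, with small residuals of opposite signs, remove curvature from the first layer and leave the residual part of every later layer's block at zero.
- **A way to make the minimum global.** Points at which the network vanishes to order at least two add no curvature, but they exclude competing networks of any upper widths.
- **A leverage inequality.** For almost all labels, cancellation at a global minimum is limited by the sensitivity of the fitted values to the labels. This requires no nondegeneracy of the Hessian.

Section 2 explains the two mechanisms, Section 3 discusses earlier work, and Section 4 states the limitations. Full proofs are in the appendices.

## 2 Main Results

**Notation and Setting.** The parameters are $\theta=(W_1,\dots,W_h)$, with $W_l\in\mathbb R^{d_l\times d_{l-1}}$ and $d_h=1$. The network is

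$$z_1=W_1x,\qquad z_l=W_lz_{l-1}^{\circ r}\quad(2\le l\le h),\qquad p_\theta(x)=z_h,$$

where $\circ r$ is the entrywise power. The output is homogeneous of degree $D:=r^{h-1}$ in $x$, of degree $r^{h-l}$ in $W_l$, and of degree $\kappa$ in $\theta$. A *form* is a homogeneous polynomial. All training inputs have unit norm. The architecture factor is

$$A=\kappa\,r^{\rho/\kappa}\,\delta,\qquad \rho=\sum_{l=1}^{h-1}l\,r^l,\qquad \delta=\prod_{l=1}^{h-1}d_l^{\frac{1-r}{r}\cdot\frac{r^{h-l}}{\kappa}} .$$

We use one result of Crăciun and Ghoshdastidar [2026, Proposition 10]: for every $\theta$ and every unit vector $x$,

$$\|\nabla_\theta p_\theta(x)\|^2\ \ge\ A\,|p_\theta(x)|^\alpha .\tag{2}$$

They state it at interpolating minima. This is no restriction, because every $\theta$ interpolates the single pair $(x,p_\theta(x))$.

### 2.1 Flat Global Minima Next to Interpolation

**The mechanism.** Write an input as $(v,\tau s)$, where $s\in\mathbb R^{d_1}$ carries the signal and $\tau$ is small. The vectors $v$ keep the inputs nearly orthogonal. The optimal network ignores $v$ and outputs

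$$F(s)=\big(s_1^r-s_2^r-\dots-s_{d_1}^r\big)^{r^{h-2}}.$$

The first-layer weights that read $\tau s$ have curvature $O(\tau^2)$. It remains to cancel the curvature of the weights that read $v$.

Place residuals $e$ and $-2^{-D}e$ at signals $s$ and $2s$. By homogeneity, this pair of residuals is orthogonal to every form of degree $D$ in $s$, so no change of the upper layers can exploit it. The weights that read $v$ *translate* $s$, however. Their curvature involves $\nabla^2F$, which has degree $D-2$, and there the pair leaves a contribution $-\frac34e\nabla^2F(s)$. Far from the origin and close to the zero set of $F$, the matrix $\nabla^2F$ is large while $F$ and $\nabla F$ are small. A tiny $e$ can therefore cancel the first-layer Gauss-Newton block. Once that block is flat, rescaling the layers flattens all the others.

**Depth three is necessary.** In the shallower and the linear cases, small residuals cannot remove the sharpness.

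**Proposition 4 (Robustness at depth two and at degree one).** *Let $L$ be the unregularized loss, let $\theta$ be any parameter, and suppose $a:=\max_i|p_\theta(x_i)|>0$.*

1. *If $h=2$, $r\ge2$ and $\sum_i|y_i-p_\theta(x_i)|\le a/(2d_1)$, then $\lambda_{\max}(\nabla^2L(\theta))\ge\frac1N(ra/d_1)^{2r/(r+1)}$.*
2. *If $r=1$, then $\lambda_{\max}(\nabla^2L(\theta))\ge\frac2Na^{2(h-1)/h}$ for all labels.*

**Large weights are necessary.** At a critical point of $L$, differentiating $t\mapsto L(t\theta)$ twice gives $\nabla^2L(\theta)[\theta,\theta]=\frac{2\kappa^2}N\sum_ip_\theta(x_i)^2$. Any minimizer as in Theorem 1 must therefore satisfy $\|\theta^*\|^2\ge2\kappa^2/(N\varepsilon)$.

### 2.2 Sharpness Lower Bound at Non-Interpolating Minima

By Theorem 1, the size of the residuals does not control how much curvature they cancel. A quantity that does is obtained from the optimal loss as a function of the labels. Let $f(\theta)=(p_\theta(x_i))_{i\le N}$ and

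$$\phi(y):=\frac12\|y\|^2-\frac N2\inf_\theta L_y(\theta)=\sup_\theta\Big[\langle y,f(\theta)\rangle-\frac12\|f(\theta)\|^2-\frac{N\omega}2\|\theta\|^2\Big].\tag{3}$$

The function $\phi$ is convex, and $0\le\phi(y)\le\frac12\|y\|^2$. By Alexandrov's theorem [Evans and Gariepy, 1992, Section 6.4], almost every $y$ admits an expansion

$$\phi(y+z)=\phi(y)+\langle\hat y,z\rangle+\tfrac12z^\top\Lambda z+o(\|z\|^2).\tag{4}$$

Moreover, $\Lambda=\Lambda(y)\succeq0$ is the density of the absolutely continuous part of the distributional Hessian of $\phi$. We will see that $\hat y$ is the vector of fitted values. Thus $\Lambda_{ii}$ plays the role of $\partial\hat y_i/\partial y_i$, the *leverage* of the $i$-th point.

**Theorem 5 (Leverage bound).** *Suppose (4) holds at $y$. Let $\theta^*$ be any global minimizer of $L_y$, let $J$ be the Jacobian of $f$ at $\theta^*$, and let $\lambda=\lambda_{\max}(\nabla^2L_y(\theta^*))$. Then $f(\theta^*)=\hat y$ and $\frac2NJJ^\top\preceq\lambda\Lambda$. In particular, for every $i$,*

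$$\Lambda_{ii}\cdot\lambda\ \ge\ \frac2N\,A\,|p_{\theta^*}(x_i)|^\alpha .$$

**Recovery of the interpolating case.** If $\omega=0$ and all labels near $y$ can be interpolated, then $\Lambda=I$. Theorem 5 then gives (1) without the coherence term.

Leverages can be very large for particular labels, but their average over the noise is controlled.

**Proposition 6 (Expected leverage).** *In the setting of Theorem 2,*

$$\mathbb E\operatorname{tr}\Lambda(y)\le2\nu+2\sqrt{\nu NB}/\sigma.$$

Theorem 2 follows by summing Theorem 5 over $i$ and applying Markov's inequality.

## 3 Related work

**Sharpness when the residual part vanishes.** For deep linear networks, Mulayoff and Michaeli [2020] found the least sharpness with whitened inputs. Fang et al. [2026] found it for general input covariance, provided the hidden widths are at least the rank of the least-squares solution. They allow noisy labels, but in their setting the residual part is zero at global minima. For nonlinear networks, Wen et al. [2023] and Vardhan et al. [2026] bound the Hessian trace at interpolators.

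The closest work is Crăciun and Ghoshdastidar [2026], to whom (2) and the factor $A$ are due. They remark, without giving a construction, that arbitrarily flat strictly local minima exist. The minima in Theorem 1 are global, and they fit every label to arbitrary accuracy.

| Setting | Result on the sharpness | Reference |
|---|---|---|
| Deep linear, wide enough | Exact least value over global minima | Fang et al. [2026] |
| Deep polynomial, zero residual | Lower bound (1) | Crăciun and Ghoshdastidar [2026] |
| Deep polynomial, $h,d_1\ge3$, large $d_0$, small residual | Can be arbitrarily small at global minima | Theorem 1 |
| Deep polynomial, Gaussian noise | Lower bound in probability at global minima | Theorem 2 |

*Table 1: Sharpness of global minima with and without interpolation.*

**The residual part of the Hessian.** Dauphin et al. [2024] show that this term matters for sharpness regularization. Qiao et al. [2024] treat non-interpolating stable minima of univariate two-layer ReLU networks by bounding it directly. It is classical that the Hessian of a squared distance degenerates at focal points [Milnor, 1963]. Theorem 1 needs near-degeneracy on a whole layer, at a global minimum, at vanishing distance. Its last step uses the layer-rescaling idea of Dinh et al. [2017].

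**Leverage and degrees of freedom.** Leverage in nonlinear regression, including values above one, was studied by St. Laurent and Cook [1992]. Hansen and Sokol [2014] use the potential (3), with $\omega=0$, to show that the expected divergence of a least-squares fit is at most its covariance degrees of freedom. Step 1 of Appendix B.3 is their argument. They also express the divergence through the inverse Hessian and the Gauss-Newton matrix when the Hessian is invertible. Without weight decay, the scaling symmetries of a network rule out invertibility. Theorem 5 replaces that identity by an inequality that holds at degenerate and non-unique minimizers.

## 4 Discussion and Conclusion

The interpolation hypothesis in (1) cannot be relaxed to approximate interpolation, even at global minima with nearly orthogonal inputs. It can be exchanged for Gaussian label noise, at the price of a degrees-of-freedom factor and a failure probability.

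Both results have limits. In Theorem 1, the inputs as well as the labels depend on $\varepsilon$, and we do not claim that gradient descent reaches the flat minimum from a standard initialization. Theorem 2 concerns global minimizers, so for $\omega=0$ it is vacuous on label vectors for which the infimum is not attained. We do not claim that its dependence on $\gamma$ or $\nu$ is optimal. Whether noise also rules out flat *non-global* minima that fit the data well remains open.

## A Construction of Flat Global Minima

This appendix proves Theorem 1. Section A.1 contains three lemmas, Section A.2 defines the dataset, Section A.3 proves global optimality, and Section A.4 bounds the Hessian.

Put $k=d_1\ge3$, $n=d_0-k$ and $m=r^{h-2}\ge2$, so that $D=rm\ge4$. We assume $n\ge k$ and write points of $\mathbb R^{d_0}$ as $(v,s)\in\mathbb R^n\times\mathbb R^k$. Let $u_1,\dots,u_k$ be the standard basis of $\mathbb R^k$, and set

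$$q(s)=s_1^r-\sum_{j=2}^ks_j^r,\qquad F=q^m,\qquad Z=\{s\in\mathbb R^k:q(s)=0\}.$$

For a form $Q$, let $\|Q\|$ be the maximum of $|Q|$ on the unit ball.

For a subspace $E\subseteq\mathbb R^{d_0}$ with $\dim E\ge k$, let $\mathcal S(E)$ be the set of forms $G\circ T$, where $T:E\to\mathbb R^k$ is linear and $G$ is a form of degree $D$ on $\mathbb R^k$. The restriction of any network $p_\theta$ to $E$ belongs to $\mathcal S(E)$, whatever the upper widths are.

We may always take $T$ with $TT^\top=I$, and then $Q=G\circ T$ gives $G=Q\circ T^\top$. Such maps $T$ form a compact set, so $\mathcal S(E)$ is closed. It is a semialgebraic cone of dimension at most

$$M:=kd_0+\binom{D+k-1}{D}.$$

### A.1 Preparatory Lemmas

**Lemma 7 (Cancellation).** *There are constants $K$ and $C_1$, depending only on $r,h,k$, such that for every $\beta>0$ there are sites $s^1,\dots,s^K\in\mathbb R^k$ and residuals $e_1,\dots,e_K\in[-\beta,\beta]$ with the following properties.*

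*(a) $\sum_je_jG(s^j)=0$ for every form $G$ of degree $D$ on $\mathbb R^k$.*

*(b) The matrix $S:=\sum_j\big[\nabla F(s^j)\nabla F(s^j)^\top-e_j\nabla^2F(s^j)\big]$ satisfies $0\prec S\preceq\beta I$.*

*(c) $F(s^1)=1$ and $e_1=0$. For all $j$, $|F(s^j)|\le1$ and $|F(s^j)+e_j|\le1$.*

*(d) $|q(s^j)|^{m-1}\|s^j\|^r\le C_1$ for all $j$.*

*Proof. Step 1: signal sites.* These sites have residual zero.

- If $r$ is even, take the sites $u_1,u_2$, and let $Z_1=\{u_1+u_2,\ u_1-u_2\}$. Then $\nabla F(u_j)=Du_j$ for $j=1,2$, and $\nabla q(u_1\pm u_2)=r(u_1\mp u_2)$.
- If $r$ is odd, take the single site $2^{-1/r}(u_1-u_2)$, and let $Z_1=\{u_1+u_2\}$. Then $\nabla F$ at the site and $\nabla q(u_1+u_2)$ are both nonzero multiples of $u_1-u_2$.

In both cases $Z_1\subset Z$ and $F=1$ at the signal sites. For some $c>0$,

$$\sum_{\text{signal sites }s}\nabla F(s)\nabla F(s)^\top=c\sum_{\zeta\in Z_1}\nabla q(\zeta)\nabla q(\zeta)^\top.\tag{5}$$

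*Step 2: cancelling sites.* Let $a=(m-1)/D$, so that $0<a<\frac12$. For $\zeta\in Z_1$ and small $t>0$, put $g_t=t^{-a}(\zeta+tu_1)$. We have $q(\zeta+tu_1)=rt+O(t^2)$ and

$$\nabla^2F=m(m-1)q^{m-2}\nabla q\nabla q^\top+mq^{m-1}\nabla^2q .$$

By homogeneity and $aD=m-1$, as $t\to0$,

$$F(g_t)=O(t),\qquad\nabla F(g_t)=O(t^a),\qquad|q(g_t)|^{m-1}\|g_t\|^r=O(1),$$

$$\nabla^2F(g_t)=t^{2a-1}\Big(m(m-1)r^{m-2}\,\nabla q(\zeta)\nabla q(\zeta)^\top+O(t)\Big).$$

Set $\epsilon_t=c\,t^{1-2a}/\big(m(m-1)r^{m-2}\big)$, which tends to zero. For each $\zeta\in Z_1$, add the site $g_t$ with residual $\frac43\epsilon_t$ and the site $2g_t$ with residual $-\frac43\,2^{-D}\epsilon_t$.

Since $G(2g_t)=2^DG(g_t)$, property (a) holds. Since $\nabla^2F(2g_t)=2^{D-2}\nabla^2F(g_t)$, the contribution of the pair to $S$ is

$$O(t^{2a})-\epsilon_t\nabla^2F(g_t)\ \longrightarrow\ -c\,\nabla q(\zeta)\nabla q(\zeta)^\top.$$

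By (5), the total contribution of Steps 1 and 2 tends to zero.

*Step 3: definiteness.* Choose $b\in(0,1)$ with $D^2b^{2D-2}\le\beta/2$, and add the sites $bu_1,\dots,bu_k$ with residual zero. Since $\nabla F(bu_j)=\pm Db^{D-1}u_j$, we get $S\to D^2b^{2D-2}I$ as $t\to0$. All the claims hold for small enough $t$. □

Call a finite set $X\subset E$ *norming* if there is a constant $C_X$ such that $\|Q\|\le C_X\max_{x\in X}|Q(x)|$ for all $Q\in\mathcal S(E)$. The next lemma is a standard dimension count, of the kind used in phase retrieval [Balan et al., 2006].

**Lemma 8 (Norming sets).** *Almost every $M$-tuple of points of $E$ is norming. The property is preserved by nonzero rescalings of the individual points and by invertible linear maps of $E$. It is also preserved, with a uniform constant, under sufficiently small perturbations of the points.*

*Proof.* Consider the tuples $(Q,x_1,\dots,x_M)$ with $Q\in\mathcal S(E)$, $\|Q\|=1$ and $Q(x_i)=0$ for all $i$. They form a semialgebraic set of dimension at most $(M-1)+M(\dim E-1)<M\dim E$. Its projection to $E^M$ is therefore null.

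Outside this projection, $\max_i|Q(x_i)|$ is positive on the compact set $\{Q\in\mathcal S(E):\|Q\|=1\}$, so the tuple is norming. The remaining claims follow from homogeneity, from the invariance of $\mathcal S(E)$ under linear substitutions, and from the uniform Lipschitz bound on bounded sets for forms of degree $D$ and norm one. □

**Lemma 9 (Rigidity).** *Let $Q\in\mathcal S(\mathbb R^{d_0})$ satisfy $Q(v,\zeta)=Q(v,0)$ for all $v\in\mathbb R^n$ and $\zeta\in Z$. Then $Q$ is independent of $v$ or independent of $s$.*

*Proof.* We first show that $Z$ and $\nabla q(Z)$ each span $\mathbb R^k$. The points $u_1+u_j\in Z$, $j\ge2$, span the hyperplane $s_1=\sum_{j\ge2}s_j$. Their gradients $r(u_1-u_j)$ span the hyperplane $\sum_js_j=0$. The point $2^{1/r}u_1+u_2+u_3\in Z$ lies outside the first hyperplane, and its gradient lies outside the second.

Write $Q=G\circ T$, so that $\dim\ker T\ge n$. If $\ker T\subseteq\mathbb R^n\times\{0\}$, then equality holds and $Q$ is independent of $v$.

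Otherwise, take $(v_0,w)\in\ker T$ with $w\ne0$, and put $Q_0(v)=Q(v,0)$. Since $Z$ is a cone that spans $\mathbb R^k$, the hypothesis gives $\nabla_sQ(v,0)=0$. Since $Q$ is constant along $(v_0,w)$, it follows that $Q_0$ is constant along $v_0$. Hence, for $\zeta\in Z$ and $t\in\mathbb R$,

$$Q(v,\zeta+tw)=Q(v-tv_0,\zeta)=Q_0(v-tv_0)=Q_0(v).$$

Choose $\zeta_0\in Z$ with $\langle\nabla q(\zeta_0),w\rangle\ne0$. By the implicit function theorem, the equation $q(s-tw)=0$ has a solution $t$ for every $s$ near $\zeta_0$. So $Q(v,s)=Q_0(v)$ on an open set, and therefore everywhere. □

### A.2 The Dataset

**A fixed design.** Choose a finite set $Z_0\subset Z\setminus\{0\}$ such that every polynomial of degree at most $D$ that vanishes on $Z_0$ vanishes on $Z$. Such a set exists because these polynomials form a finite-dimensional space, and it does not depend on $n$. Draw the following objects independently.

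- *Frames.* For each $j\le K$, take the vertices $v^{j,0},\dots,v^{j,n}$ of a uniformly rotated regular simplex in the unit sphere of $\mathbb R^n$. Their pairwise inner products are $-1/n$, and
$$\sum_iv^{j,i}=0,\qquad\sum_iv^{j,i}(v^{j,i})^\top=\tfrac{n+1}nI.\tag{6}$$
- *Probes.* Take $M$ points $(v,t)$, with $v$ uniform on the unit sphere of $\mathbb R^n$ and $t$ uniform in the unit ball of $\mathbb R^k$.
- *Anchors.* For each $\zeta\in Z_0$, take $M$ uniform unit vectors in $E_\zeta=\mathbb R^n\times\mathbb R\zeta$.

Multiplying each probe and anchor by an independent uniform scalar in $[1,2]$ gives it a density in its ambient space. By Lemma 8, almost surely the probes are norming for $\mathbb R^{d_0}$, and each group of anchors is norming for its $E_\zeta$.

The total number of points is $N=K(n+1)+M+|Z_0|M=O(n)$. Consider the $N$ unit vectors consisting of the anchors and the vectors $(v,0)$ from the frames and probes. Any two that are not in the same frame are independent, and each is uniform on the unit sphere of a subspace of dimension at least $n$. By the cap estimate [Ball, 1997, Lemma 2.2], their inner product exceeds $n^{-1/3}$ in absolute value with probability at most $2e^{-n^{1/3}/2}$.

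For large $n$, a union bound gives a realization with the norming properties and with coherence at most $n^{-1/3}$. Since $D\ge4$, for large $n$ we also have

$$(N-1)\big(2n^{-1/3}\big)^D\le\tfrac12.\tag{7}$$

Fix this realization, and let $C_0$ be the norming constant of the probes. Nothing so far depends on $\varepsilon$.

**Inputs and labels.** Take $\beta\in(0,1)$ small enough that

$$\beta^D\|F\|\le1,\qquad(C_0+1)\sqrt N\beta+C_0\beta^D\|F\|<1,\tag{8}$$

and apply Lemma 7. The *core triples* $(v,s,e)$ are the triples $(v^{j,i},s^j,e_j)$ from the frames and the triples $(v,\beta t,0)$ from the probes. For small $\tau>0$, each core triple gives the data point

$$x=\big(c_\tau(s)\,v,\ \tau s\big),\qquad y=F(s)+e,\qquad\text{where }c_\tau(s)=\sqrt{1-\tau^2\|s\|^2}.$$

Each anchor is a data point with label $0$. All inputs have unit norm, and $\max_i|y_i|=1$. As $\tau\to0$, the core inputs tend to $(v,0)$. By (7), we have $(N-1)\mu^D\le\frac12$ for small $\tau$.

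**The candidate minimizer.** Define $\theta_\tau$ as follows. Let $W_1=[\,0\ \ \tau^{-1}I_k\,]$. Let $W_2$ have first row $(1,-1,\dots,-1)$ and all other rows zero. For $l\ge3$, let $W_l$ have a $1$ in position $(1,1)$ and zeros elsewhere.

Then $p_{\theta_\tau}(v,s)=F(s/\tau)$. This network vanishes at the anchors and outputs $F(s)$ at each core point. Its residuals are at most $\beta$ in absolute value, its largest absolute output on the data is $1$, and

$$NL(\theta_\tau)=\mathcal E:=(n+1)\sum_je_j^2\le N\beta^2 .$$

By Lemma 7(a), every form $G$ of degree $D$ on $\mathbb R^k$ satisfies

$$\sum_{\text{core}}\big(F(s)+e-G(s)\big)^2=\mathcal E+\sum_{\text{core}}\big(F(s)-G(s)\big)^2.\tag{9}$$

The same identity holds when both sums are restricted to the frames.

### A.3 Global Optimality

**Proposition 10.** *Fix $\beta$ satisfying (8). For all sufficiently small $\tau>0$, the parameter $\theta_\tau$ is a global minimizer of $L$.*

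*Proof.* Suppose that, along a sequence $\tau\to0$, there are parameters $\tilde\theta_\tau$ with $NL(\tilde\theta_\tau)<\mathcal E$. Their outputs on the data are bounded by $1+\sqrt{\mathcal E}$. Define

$$Q_\tau(v,s)=p_{\tilde\theta_\tau}(v,\tau s),$$

which belongs to $\mathcal S(\mathbb R^{d_0})$.

*Step 1: a limit exists.* The values of $Q_\tau$ at the points $(c_\tau(\beta t)v,\beta t)$ coming from the probes are bounded. These points converge to the norming set $\{(v,\beta t)\}$, so $\|Q_\tau\|$ is bounded by Lemma 8. Along a subsequence, $Q_\tau\to Q\in\mathcal S(\mathbb R^{d_0})$, and

$$\sum_{\text{core}}\big(F(s)+e-Q(v,s)\big)^2\le\mathcal E.\tag{10}$$

*Step 2: the anchors force a dichotomy.* For $\zeta\in Z_0$, the anchors bound the norm of the restriction of $p_{\tilde\theta_\tau}$ to $E_\zeta$, uniformly in $\tau$. Hence, for every $v$,

$$Q_\tau(v,\zeta)-Q_\tau(v,0)=p_{\tilde\theta_\tau}(v,\tau\zeta)-p_{\tilde\theta_\tau}(v,0)\longrightarrow0 .$$

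The polynomial $Q(v,\cdot)-Q(v,0)$ thus vanishes on $Z_0$, and therefore on $Z$. By Lemma 9, $Q$ is independent of $s$ or independent of $v$.

*Step 3: the limit is $F$.* Suppose $Q$ is independent of $s$. By (10), its values at the probes are at most $\beta^D\|F\|+\sqrt{\mathcal E}$ in absolute value. So

$$\|Q\|\le C_0\big(\beta^D\|F\|+\sqrt{\mathcal E}\big).$$

The first frame has label $1$, so (10) also gives $\|Q\|\ge|Q(v^{1,0},0)|\ge1-\sqrt{\mathcal E}$. These two bounds contradict (8).

Hence $Q(v,s)=G(s)$ for a form $G$. By (9) and (10), $F-G$ vanishes at all the scaled probes. Viewed as a form on $\mathbb R^{d_0}$, it belongs to $\mathcal S(\mathbb R^{d_0})$, so $G=F$.

*Step 4: coordinates near the limit.* Write $Q_\tau=\tilde G_\tau\circ T_\tau$ with $T_\tau T_\tau^\top=I$, and pass to a subsequence with $T_\tau\to T$. The limit $Q(v,s)=F(s)$ is constant along $\ker T$. The gradients $\nabla F(u_j)=\pm Du_j$ span $\mathbb R^k$, so $\ker T=\mathbb R^n\times\{0\}$.

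Thus the $v$-block of $T_\tau$ tends to zero, and its $s$-block tends to an invertible matrix. For small $\tau$ we can therefore write

$$Q_\tau(v,s)=G_\tau(s+V_\tau v),\qquad V_\tau\to0,\qquad G_\tau=Q_\tau(0,\cdot)\to F .$$

*Step 5: no improvement near the limit.* For a form $G$ of degree $D$ and a matrix $V\in\mathbb R^{k\times n}$, let

$$\Psi_\tau(G,V)=\sum_{j=1}^K\sum_{i=0}^n\Big(F(s^j)+e_j-G\big(s^j+c_\tau(s^j)Vv^{j,i}\big)\Big)^2$$

be the squared error on the frames. For every $G$ and $\tau$, identity (9) gives $\Psi_\tau(G,0)\ge\mathcal E$, and the first identity in (6) gives $\nabla_V\Psi_\tau(G,0)=0$. The second identity in (6) gives

$$\nabla_V^2\Psi_0(F,0)[V,V]=2\,\tfrac{n+1}n\operatorname{tr}(V^\top SV).\tag{11}$$

This quadratic form is positive definite by Lemma 7(b). By continuity, $\nabla_V^2\Psi_\tau(G,V)$ is positive definite for all $(\tau,G,V)$ near $(0,F,0)$. For small $\tau$ in our subsequence, it follows that

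$$NL(\tilde\theta_\tau)\ge\Psi_\tau(G_\tau,V_\tau)\ge\Psi_\tau(G_\tau,0)\ge\mathcal E,$$

a contradiction. □

### A.4 Proof of Theorem 1

Let $H_l$ be the diagonal block of $\nabla^2L(\theta_\tau)$ that belongs to $W_l$. Below, $C_2$ denotes a sufficiently large constant independent of $\beta$ and $\tau$.

*Step 1: the anchors add no curvature.* At an anchor, $z_2=0$. The output, as a function of $(z_2,W_3,\dots,W_h)$, is homogeneous of degree $m\ge2$ in $z_2$. Its gradient in $\theta$ therefore vanishes at the anchor. The residual vanishes too, so both parts of the Hessian contribution are zero.

*Step 2: the upper blocks are bounded.* With $W_1$ held fixed, the output at a core point is $G(s)$, for a form $G$ depending on $W_2,\dots,W_h$. By (9), for $l\ge2$ the block $H_l$ equals its Gauss-Newton part. At a core point,

$$\|\nabla_{W_2}p\|=m|q(s)|^{m-1}\|s^{\circ r}\|\le m|q(s)|^{m-1}\|s\|^r,\qquad\|\nabla_{W_l}p\|=r^{h-l}|F(s)|\quad(l\ge3).$$

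By Lemma 7(c,d), and since $\|s\|\le1$ at the probes, we get $\|H_l\|\le C_2$ for $l\ge2$.

*Step 3: the first block is small.* Perturb $W_1$ by $[\,V\ \ U\,]$. At a core point, $z_1$ becomes $s+c_\tau(s)Vv+\tau Us$. For fixed $\beta$, all entries of $H_1$ that involve $U$ tend to zero with $\tau$. By (11), the quadratic form $H_1$ converges to

$$\frac2N\Big(\tfrac{n+1}n\operatorname{tr}(V^\top SV)+\sum_{\text{probes}}\langle\nabla F(\beta t),Vv\rangle^2\Big).$$

Since $S\preceq\beta I$ and $\nabla F(\beta t)=\beta^{D-1}\nabla F(t)$, we have $\|H_1\|\le C_2\beta$ for small $\tau$. Fix $\tau$ small enough for this bound, for the coherence bound, and for Proposition 10.

*Step 4: rescaling.* Let $R=\beta^{-1/4}\ge1$. Multiply $W_2,\dots,W_h$ by $R$, and multiply $W_1$ by $R^{-(\kappa-D)/D}$. Because $\sum_{l\ge2}r^{h-l}=\kappa-D$, this linear map of the parameter space preserves $p_\theta$ for every $\theta$. It therefore sends $\theta_\tau$ to a global minimizer $\theta^*$ with the same outputs.

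The map divides $H_l$ by $R^2$ for $l\ge2$. It multiplies $H_1$ by $R^{2(\kappa-D)/D}$, which is at most $R^2$ because $\kappa-D=(D-1)/(r-1)<D$. So every diagonal block of $\nabla^2L(\theta^*)$ has norm at most $C_2\sqrt\beta$.

The Hessian at a minimizer is positive semidefinite, so its norm is at most the sum of the norms of its diagonal blocks:

$$\lambda_{\max}\big(\nabla^2L(\theta^*)\big)\le hC_2\sqrt\beta .$$

Choosing $\beta$ that satisfies (8) and $\max\{\beta,\ hC_2\sqrt\beta\}\le\varepsilon$ completes the proof. □

## B Proof of the Lower Bound Under Noise

### B.1 The Leverage Inequality

*Proof of Theorem 5.* Evaluating the supremum in (3) at $\theta^*+U$ gives, for all $z$ and $U$,

$$\phi(y+z)\ge\phi(y)+\langle z,f(\theta^*+U)\rangle-\frac N2\big(L_y(\theta^*+U)-L_y(\theta^*)\big).$$

With $U=0$, this says that $f(\theta^*)$ is a subgradient of $\phi$ at $y$. By (4), $f(\theta^*)=\hat y$.

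Now replace $(z,U)$ by $(tz,tU)$, and use (4) together with $\nabla L_y(\theta^*)=0$. Comparing the terms of order $t^2$ gives

$$\tfrac12z^\top\Lambda z\ \ge\ z^\top JU-\tfrac N4\nabla^2L_y(\theta^*)[U,U]\ \ge\ z^\top JU-\tfrac N4\lambda'\|U\|^2$$

for every $\lambda'>\lambda\ge0$. The choice $U=2J^\top z/(N\lambda')$ yields $\lambda'z^\top\Lambda z\ge\frac2N\|J^\top z\|^2$. Letting $\lambda'\downarrow\lambda$ proves the matrix inequality. Its diagonal entries, combined with (2), give the last claim. □

### B.2 A Gaussian Width Estimate

The following estimate is a routine combination of sign counting and chaining.

**Lemma 11.** *Let $r,h\ge2$ and fix $\theta_0$. Let $\mathcal T$ consist of $0$ and the normalizations of all nonzero vectors $f(\theta)-f(\theta_0)$. Then $\Gamma:=\sup_{u\in\mathcal T}\langle\xi,u\rangle$ satisfies $\mathbb E\Gamma^2\le\min\{N,\ CP\log\kappa\}$ for an absolute constant $C$.*

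*Proof.* The first bound follows from $0\le\Gamma\le\|\xi\|$.

For the second, let $0<t\le1$, and take $K$ unit vectors in $\mathcal T$ at pairwise distances at least $t$. A Gaussian hyperplane through the origin separates a given pair with probability at least $t/\pi$. By a union bound, there are

$$\ell=\max\{P,\ \lceil(2\pi/t)\log K\rceil\}$$

hyperplanes that contain none of the vectors and separate all pairs. Let $g_1,\dots,g_\ell$ be their normals. The polynomials $\theta\mapsto\langle g_a,f(\theta)-f(\theta_0)\rangle$ then realize at least $K$ sign vectors in $\{\pm1\}^\ell$.

Warren [1968] proved that $\ell\ge P$ polynomials of degree at most $\kappa$ in $P$ variables realize at most $(4e\kappa\ell/P)^P$ such sign vectors. With $x=(\log K)/P$, this gives

$$e^x\le4e\kappa\Big(1+\frac{2\pi x}t\Big)\le\frac{16e\pi\kappa}t\,e^{x/2}.$$

Hence $\log K\le2P\log(16e\pi\kappa/t)$, and the same bound holds for the logarithm of the $t$-covering number of $\mathcal T\setminus\{0\}$.

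Dudley's inequality [Dudley, 1967] bounds $\mathbb E\Gamma$ by an absolute constant times the integral over $t$ of the square root of the log covering number of $\mathcal T$. Since $\kappa\geq3$, we obtain $\mathbb E\Gamma=O(\sqrt{P\log\kappa})$. Finally, $\Gamma$ is $1$-Lipschitz in $\xi$, so $\operatorname{Var}\Gamma\le1$ by the Gaussian Poincaré inequality. □

### B.3 Proofs of Proposition 6 and Theorem 2

*Step 1: integration by parts.* Let $g$ be a subgradient of $\phi$ at $y$. Since $\phi\ge0$, we have $\|g\|^2\le\phi(y+g)\le\frac12\|y+g\|^2$, and so $\|g\|\le3\|y\|$.

The distribution $\partial_i^2\phi$ is a nonnegative measure whose absolutely continuous part has density $\Lambda_{ii}$. For smooth, compactly supported $\psi\ge0$, it follows that

$$\int\Lambda_{ii}\,\psi\le-\int\hat y_i\,\partial_i\psi .$$

Take $\psi$ to be the density of $y$ times a smooth cutoff, and let the cutoff radius tend to infinity. Apply Fatou's lemma on the left and dominated convergence on the right. Summing over $i$ gives

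$$\mathbb E\operatorname{tr}\Lambda\le\sigma^{-1}\,\mathbb E\langle\xi,\hat y\rangle.\tag{12}$$

*Step 2: localization of the fit.* Fix $b>\sqrt{NB}$, and choose $\theta_0$ with $NL_{y^0}(\theta_0)\le b^2$. Put $w=y^0-f(\theta_0)$ and $\Omega=N\omega\|\theta_0\|^2$, so that $\|w\|^2+\Omega\le b^2$.

Suppose (4) holds at $y$. Along a minimizing sequence for $L_y$, the vectors $f(\theta)$ are bounded. By (3), each of their limit points is a subgradient of $\phi$ at $y$. They therefore converge to $\hat y$, whether or not the infimum is attained. Thus $\Delta=\hat y-f(\theta_0)$ satisfies

$$\langle\xi,\Delta\rangle\le\Gamma\|\Delta\|,\qquad\|y-\hat y\|^2\le\|y-f(\theta_0)\|^2+\Omega .$$

Expanding the second inequality gives

$$\|\Delta\|^2\le2(\|w\|+\sigma\Gamma)\|\Delta\|+\Omega .$$

If $\|\Delta\|\ge b$, then $\Omega\le b^2-\|w\|^2\le2(b-\|w\|)\|\Delta\|$, and hence $\|\Delta\|\le2(b+\sigma\Gamma)$. The same bound is trivial if $\|\Delta\|<b$.

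*Step 3: expected leverage.* Since $\mathbb E\langle\xi,f(\theta_0)\rangle=0$, inequality (12) and Lemma 11 give

$$\mathbb E\operatorname{tr}\Lambda\le\sigma^{-1}\mathbb E\big[\Gamma\|\Delta\|\big]\le2\,\mathbb E\Gamma^2+\frac{2b}\sigma\,\mathbb E\Gamma\le2\nu+\frac{2b\sqrt\nu}\sigma .$$

Letting $b\downarrow\sqrt{NB}$ proves Proposition 6.

*Step 4: assembly.* The expansion (4) holds almost surely. By Markov's inequality, with probability at least $1-\gamma$,

$$\operatorname{tr}\Lambda\le\frac2\gamma\Big(\nu+\sqrt{\nu NB}/\sigma\Big).$$

This event depends only on $y$. Summing Theorem 5 over $i$ gives, for every global minimizer,

$$\operatorname{tr}\Lambda\cdot\lambda_{\max}\big(\nabla^2L_y(\theta^*)\big)\ge\frac{2A}N\sum_i|p_{\theta^*}(x_i)|^\alpha .$$

The last two displays prove Theorem 2. □

## C Critical Step-Sizes and Boundary Cases

### C.1 Proof of Corollary 3

Here $B=0$. Let $\theta^*$ be a global minimizer, and write $\hat y=f(\theta^*)$. Optimality under scaling of $W_h$ gives $\langle y-\hat y,\hat y\rangle=0$. Every multiple of $y^0$ is realizable, so

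$$\|\hat y\|^2=\|y\|^2-\|y-\hat y\|^2\ge\frac{\langle y,y^0\rangle^2}{\|y^0\|^2}=\big(\sqrt N+\sigma g\big)^2,$$

where $g=\langle\xi,y^0\rangle/\|y^0\|$ is standard normal. Outside an event of probability at most $e^{-N/(8\sigma^2)}$, this gives $\|\hat y\|\ge\sqrt N/2$. Since $\alpha\le2$,

$$\frac1N\sum_i|\hat y_i|^\alpha\ge\frac1N\|\hat y\|^\alpha\ge\frac14N^{-1/\kappa}.$$

On the event of Theorem 2 we then have $\lambda_{\max}\ge\gamma A/(4\nu N^{1/\kappa})$. The stability condition $\eta\lambda_{\max}\le2$ gives the claim. □

### C.2 Proof of Proposition 4

*Depth two.* Write $p_\theta(x)=\sum_jb_j\langle w_j,x\rangle^r$ and $e_i=y_i-p_\theta(x_i)$. There is a neuron $j$ for which $t:=\max_i|\langle w_j,x_i\rangle|$ satisfies $c:=|b_j|t^r\ge a/d_1$. Let this maximum be attained at $i_0$.

The second derivative of $L$ in $b_j$ is at least $\frac2Nt^{2r}$. The second derivative in $w_j$, in the unit direction $x_{i_0}$, is

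$$\frac2N\sum_i\Big[r^2b_j^2\langle w_j,x_i\rangle^{2r-2}-r(r-1)\,b_je_i\langle w_j,x_i\rangle^{r-2}\Big]\langle x_i,x_{i_0}\rangle^2\ \ge\ \frac{2r^2c}{Nt^2}\Big(c-\sum_i|e_i|\Big)\ \ge\ \frac{r^2c^2}{Nt^2}.$$

The sharpness is at least each of these two second derivatives. Taking their geometric mean with weights $\frac1{r+1}$ and $\frac r{r+1}$ eliminates $t$ and gives $\lambda_{\max}\ge\frac1N(rc)^{2r/(r+1)}$.

*Degree one.* The output is linear in each $W_l$, so the diagonal blocks of the Hessian have no residual part. For every $i$,

$$\lambda_{\max}\ge\frac2N\max_l\|\nabla_{W_l}p_\theta(x_i)\|^2\ge\frac2{Nh}\|\nabla_\theta p_\theta(x_i)\|^2 .$$

The claim follows from (2), since $A=\kappa=h$ when $r=1$. □
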